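# Task Diversity Replaces Incoherence in Meta Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression tasks whose coefficient vectors share a support of size $k$ among $p$ features. Existing polynomial-time guarantees for an arbitrary support rest on a condition such as mutual incoherence, or on all tasks having the same design matrix. We show that neither is needed when the coefficients vary across tasks in a non-degenerate way. Every task may have its own arbitrary design. After $T\in O(k\log p)$ prior tasks, a polynomial-time learner solves a novel task with $l$ samples at error $O(\sigma^2k/l)$, the rate of an oracle that knows the support. Neither bound depends on the conditioning of the designs or on the signal-to-noise ratio. For noiseless tasks with independent centered Gaussian coefficients, $k+1$ samples per task recover the support from any designs in general position, and $k$ samples do not. If the covariates are Gaussian with an arbitrary common covariance, the total sample size is $k$ up to logarithmic factors. We also prove that our number of tasks is nearly optimal for feature selection. Without variation across tasks, recovery is NP-hard.

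## 1 Introduction

Meta-learning uses many small related tasks to prepare for a novel task with few examples. Wang and Honorio (2020) proposed *meta sparse regression* as a model in which its sample complexity can be determined. Task $i$ is a linear regression with $l$ samples and coefficient vector $\mathbf w^*+\Delta_i$, where $\Delta_i$ is random. All these vectors are supported in one set $S$ of size $k$. Their method merges the tasks, runs the LASSO, and solves the novel task on the selected features. It uses on the order of $k\log p$ samples in total, provided that the covariates satisfy mutual incoherence.

Incoherence is a strong requirement, since large feature sets often contain near-duplicates and near-dependencies. Its role is also mainly computational: exhaustive search over supports predicts well on every design. For a single task, there is much evidence that efficient algorithms cannot do the same. This includes hardness results for estimators with sparse output (Zhang et al., 2014; Foster et al., 2015; Lin et al., 2026), lower bounds for the preconditioned LASSO (Kelner et al., 2021), and reductions from lattice problems (Gupte et al., 2024). Accordingly, the standard multi-task guarantees assume incoherence or restricted eigenvalues (Obozinski et al., 2011; Lounici et al., 2011). We ask whether related tasks can remove this computational obstacle.

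Three lines of work come closest.

- If all tasks have the *same* design matrix, their noiseless responses span the column space of the true features. The MUSIC algorithm then recovers $S$ from $k+1$ rows (Feng and Bresler, 1996; Davies and Eldar, 2012). This argument is unavailable when each task has its own samples.
- Random coefficients are known to help in joint sparse recovery. Those analyses still assume a coherence-type condition (Eldar and Rauhut, 2010; Heckel and Bölcskei, 2012) or designs with independent entries (Baron et al., 2009; Ramesh et al., 2021).
- Chandrasekaran et al. (2025) handle worst-case designs for a single task, but they need the *support* to be random.

Table 1 compares these results with ours.

**Table 1.** Polynomial-time guarantees. The diversity parameter and the failure probability are treated as constants.

| Method | Designs | Coefficients | Guarantee |
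|---|---|---|---|
| Wang and Honorio (2020) | mutual incoherence | random around $\mathbf w^*$ | $Tl\in O(k\log p)$ |
| Lounici et al. (2011) | restricted eigenvalues | arbitrary | error $O(\sigma^2k(1+\frac{\log p}{T})/l)$ |
| MUSIC (no noise) | one shared matrix, general position | full rank | $l=k+1$, $T=k$ |
| Chandrasekaran et al. (2025) | worst case, one task | random support | $l\in\mathrm{poly}(k,\log p)$ |
| Theorem 3.1 | **arbitrary, task-specific** | diverse | error $O(\sigma^2k/l)$, $T\in O(k\log p)$ |
| Theorem 3.3 (no noise) | task-specific, general position | independent centered Gaussian | $l=k+1$, $T\in O(k^3\log p)$ |
| Theorem 3.4 | Gaussian, arbitrary common covariance | Gaussian around $\mathbf w^*$ | $Tl\in\tilde O(k)$ |

Our contribution is to show that the variation $\Delta_i$, which merging treats as noise, can replace the conditions on the design. First, we give an algorithm that attains the oracle rate on the novel task for all designs and all supports. Second, we show that it can recover the support at the identifiability limit $l=k+1$. Third, for a common covariance, we obtain the total sample size of Wang and Honorio, up to logarithmic factors, without incoherence. We complement these results with lower bounds.

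The main idea is to meta-learn the number of *degrees of freedom* given to each feature. Unlike a penalty, this quantity means the same thing on every design.

## 2 Method

### 2.1 Problem setting

Tasks $1,\dots,T$ are the prior tasks and task $T+1$ is the novel task. Task $i$ consists of a design $X_i\in\mathbb R^{l\times p}$ and responses
$$y_i=X_i\beta_i+\epsilon_i,\qquad \beta_i=\mathbf w^*+\Delta_i,\qquad \mathrm{Supp}(\beta_i)\subseteq S,\quad |S|=k<p .$$
Let $\mathcal F_i$ be a $\sigma$-field containing $X_i$ and all earlier tasks. It may also contain hidden variables. We write $\mathbb E_i$ and $\mathbb P_i$ for expectation and probability given $\mathcal F_i$, and $\|W\|_{L_q}=(\mathbb E_i|W|^q)^{1/q}$. The coefficients have finite conditional second moments. The noise is sub-Gaussian:
$$\mathbb E[e^{\langle a,\epsilon_i\rangle}\mid\mathcal F_i,\beta_i]\le e^{\sigma^2\|a\|^2/2}\quad\text{for all }a .$$

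We call the tasks **$\kappa$-diverse**, with $\kappa=K^2B$ and $K,B\ge1$, if for all $i$, all $a\in\mathbb R^p$ and all $j\in S$,
$$\|\langle a,\beta_i\rangle\|_{L_2}\le K\|\langle a,\beta_i\rangle\|_{L_1},\qquad \|a_j\beta_{ij}\|_{L_2}\le B\|\langle a,\beta_i\rangle\|_{L_2}. \tag{D}$$
The first inequality is a weak moment condition. The second says that no coefficient is almost a linear function of the others.

**Remark 2.1 (Examples).** Suppose that, given $\mathcal F_i$, the entries of $\Delta_i$ on $S$ are independent and symmetric, with kurtosis at most 3. Then $\mathbb E_i\langle a,\beta_i\rangle^4\le3(\mathbb E_i\langle a,\beta_i\rangle^2)^2$. By Hölder's inequality, (D) holds with
$$K^2=3,\qquad B^2=1+\max_{j\in S}\,(w_j^*)^2/\mathrm{Var}(\Delta_{ij}).$$
This covers Gaussian and uniform perturbations, and tasks that keep each feature of $S$ with probability $1/2$. It also covers arbitrary magnitudes with independent random signs, where $\kappa=3$. In that case the magnitudes, and hence the support of each task, may depend on $X_i$.

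### 2.2 Our method

The learner maintains a *budget* $\tau\in(0,\infty)^p$ with $\sum_j\tau_j=m$. Initially $\tau_j=m/p$. Consider a task $(X,y)$ with columns $x_1,\dots,x_p$. For $\eta\in[0,\infty)^p$, put
$$Q=(I+X\,\mathrm{diag}(\eta)X^\top)^{-1},\qquad q_j=x_j^\top Qx_j .$$
The ridge leverage $\eta_jq_j$ is the number of degrees of freedom that ridge regression spends on feature $j$.

First, we match the leverages to the budget, using $X$ alone. Let $\rho>0$ be a precision parameter and let $\delta=1/2$. Starting from $\eta=0$, repeat
$$\eta_j\leftarrow\frac{\tau_j}{q_j+\rho}\ \text{ for all }j,\qquad\text{until }\ \eta_j(q_j+\rho)\ge(1-\delta)\tau_j\ \text{ for all }j. \tag{1}$$
Second, we solve the task by ridge regression:
$$\hat\beta=\arg\min_{\beta}\Big\{\|y-X\beta\|^2+\sum_j\beta_j^2/\eta_j\Big\}. \tag{2}$$
Third, each feature receives its share of the penalty as additional budget:
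$$r_j=\frac{\hat\beta_j^2/\eta_j}{\sum_{j'}\hat\beta_{j'}^2/\eta_{j'}},\qquad \tau\leftarrow\frac m{m+1}(\tau+r). \tag{3}$$
If $\hat\beta=0$, the budget is left unchanged.

We process the prior tasks once, in order. Let $\tau^{(i)}$ be the budget used on task $i$. The output of meta-training is $\hat\tau=\tau^{(I)}$, with $I$ uniform on $\{1,\dots,T\}$. The novel task is solved by (1) and (2) with the budget $\hat\tau$. To obtain an explicit feature set $\hat S$, we include each $j$ independently with probability
$$\pi_j=\min\{1,L\hat\tau_j\},\qquad L=8\log(lm).$$

The ingredients have precedents. Step (1) is a regularized form of Tyler's (1987) iteration and of Forster's (2002) transform, which Hardt and Moitra (2013) connected to subspace recovery. Ridge penalties and leverages for individual features appear in sparse Bayesian learning (Tipping, 2001; Wipf and Rao, 2007). Step (3) is a multiplicative update in the spirit of Littlestone (1988) and Orseau et al. (2017). The construction of $\hat S$ is ridge leverage sampling (Alaoui and Mahoney, 2015).

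## 3 Main results

Running times count arithmetic operations, and $M$ denotes the largest column norm of the current design.

**Theorem 3.1.** *Let the tasks, together with their hidden variables, be i.i.d. and $\kappa$-diverse, with any distribution of designs. Suppose that $\sum_j\|\beta_{ij}\|_{L_2}\le R$ and $0<\rho\le\sigma^2/R^2$. Let $\alpha\in(0,1)$, and let*
$$m=\lceil40\kappa k/\alpha\rceil,\qquad T\ge m\log(p/k).$$
*Write $(X,\beta)=(X_{T+1},\beta_{T+1})$. With probability at least $1-\alpha$:*

1. *$\frac1l\|X(\hat\beta-\beta)\|^2\le11\sigma^2m/l$;*
2. *$|\hat S|\le16m\log(lm)$ and $\min_u\|X\beta-X_{\hat S}u\|^2\le2\sigma^2m$;*
3. *if $\frac1lX_{S\cup\hat S}^\top X_{S\cup\hat S}\succeq C_{\min}I$, then $\hat S$ contains every $j$ with $\mathbb E_{T+1}\beta_j^2>2\sigma^2m/(lC_{\min})$.*

*Each task is processed in time $\mathrm{poly}(l,p)\cdot\log(2+M^2/\rho)$.*

The quantities $R$ and $M$ affect only the running time, and only through a logarithm. Parts 1 and 2 assume nothing about the designs. Part 3 needs only a lower eigenvalue on a small set of columns.

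The guarantee also holds out of sample, with a different covariance for each task. The proof is in Appendix A.

**Corollary 3.2.** *In Theorem 3.1, suppose that given $\beta$ and an arbitrary task-specific matrix $\Sigma$, the rows of $X$ are i.i.d. $N(0,\Sigma)$. Suppose that the noise is an independent $N(0,\sigma^2I)$ vector and that $l\ge32m\log(lm)$. Then, with probability at least $1-2\alpha$, the least squares estimator $\tilde\beta$ on $\hat S$ satisfies*
$$\|\Sigma^{1/2}(\tilde\beta-\beta)\|^2\le320\,\sigma^2m\log(lm)/l .$$

Next we consider exact recovery from as few samples per task as possible. Here an adversary may choose each design after seeing all earlier tasks. The algorithm is a variant of (1)–(3), given with its proof in Appendix B.

**Theorem 3.3.** *Suppose that there is no noise and that, given $\mathcal F_i$, each $\beta_i$ has a density on $\mathbb R^S$. Assume one of the following:*

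- *the tasks are $\kappa$-diverse;*
- *given $\mathcal F_i$, the entries of $\beta_i$ on $S$ are independent with unimodal densities symmetric about $0$. In this case put $\kappa=1$.*

*Let $n$ be an integer with $\kappa k<n\le\min\{l,p\}$, and let $\mu=1-\kappa k/n$. Suppose that any $n$ columns of each $X_i$ are linearly independent. Then an algorithm outputs $S$ with probability one, and the expected number of tasks it reads is at most*
$$1+16\kappa k\log(p/k)/\mu^2 .$$
*Its time per task is polynomial in $l$, $p$, $1/\mu$ and $\log(M/\gamma)$, where $\gamma$ is the least singular value among the $n$-column submatrices of the design.*

For rational designs, $\log(M/\gamma)$ is polynomial in the input length. For independent centered Gaussian coefficients, the theorem gives $O(k^3\log p)$ tasks when $l=n=k+1$, and $O(k\log p)$ tasks when $l=n=2k$.

If the tasks share their covariance, logarithmically many tasks suffice. The algorithm runs one LASSO per task, after projecting out the features selected so far. It is given with its proof in Appendix C.

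**Theorem 3.4.** *Let the rows of all designs be i.i.d. $N(0,\Sigma)$, where $\Sigma$ is arbitrary and unknown. Let $\Delta_{ij}\sim N(0,\sigma_j^2)$ for $j\in S$, with $(w_j^*)^2+\sigma_j^2\le B^2\sigma_j^2$. Let the designs, the variables $\Delta_{ij}$ and the noise vectors be independent. There is an absolute constant $C$ such that, if*
$$T\ge\max\Big\{1,\ \log_4\Big(\frac l{\sigma^2}\sum_{j\in S}\sigma_j^2\Sigma_{jj}\Big)\Big\},\qquad l\ge \frac{CBkT\log^2(pl)}{\alpha},$$
*then a polynomial-time algorithm that knows $\sigma$ achieves, with probability at least $1-\alpha$,*
$$\|\Sigma^{1/2}(\hat\beta-\beta_{T+1})\|^2\le \frac{C\sigma^2BkT\log(pl)}{\alpha\, l}.$$

Finally, we give lower bounds on the number of tasks, on the number of samples per task, and on computation without diversity. The proof is in Appendix D.

**Theorem 3.5.**

1. *Let $k$ divide $p$, let $k\le s\le p/4$ and $V>0$, and let $l\ge d:=\lceil4s/k\rceil$. There is a design distribution with the following property when $\beta_i\sim N(0,I_S)$. Suppose that an algorithm selects a set $\hat S$ of size at most $s$ from the prior tasks, and that for every $S$ the novel task satisfies $\min_u\|X\beta-X_{\hat S}u\|^2\le V$ with probability at least $4/5$. Then*
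$$T\ge\frac{k\log(p/4s)}{2\log d}.$$
2. *For $l=k$ and $p=2k$, there is a design with any $k$ columns linearly independent, on which two disjoint supports give the same data distribution when $\beta_i\sim N(0,I_S)$.*
3. *If $\Delta_i=0$, finding a support of size $k$ that fits noiseless data is NP-hard. This holds for any polynomial number of tasks, even when $l=k+1$ and any $k+1$ columns are linearly independent.*

For constant $\kappa$ and $\alpha$, and $p\ge s^2$, part 1 shows that the number of tasks in Theorem 3.1(2) is optimal up to a factor $O(\log\log(lk))$. Part 2 shows that $k+1$ cannot be lowered in Theorem 3.3.

## 4 Proof of Theorem 3.1

We follow the potential $\Phi(\tau)=\sum_{j\in S}\log\tau_j$. The plan is to show that it increases in expectation on every task for which the ridge estimator has a large bias. Since $\Phi$ is bounded above, such tasks must be rare.

Within one task we drop the index $i$ and write
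$$G=X^\top QX,\qquad \zeta=G\beta,\qquad b=\mathbb E_i\,\beta^\top G\beta,\qquad c_j=\eta_j/\tau_j .$$
The objects $\eta$, $Q$ and $G$ are $\mathcal F_i$-measurable. Also $0\prec Q\preceq I$ and $G_{jj}=q_j$.

### 4.1 Matching the leverages

**Lemma 4.1.** *Iteration (1) stops within $1+(p/\delta)\log(1+M^2/\rho)$ steps. Every iterate satisfies $\eta_j(q_j+\rho)\le\tau_j$ and $\mathrm{tr}(I-Q)\le\sum_j\tau_j$. At termination,*
$$\frac{1-\delta}{q_j+\rho}\le c_j\le\frac1{q_j+\rho}.$$

*Proof.* Increasing $\eta$ decreases $Q$, so the map $F(\eta)_j=\tau_j/(q_j+\rho)$ is monotone. Since $0\le F(0)$, the iterates increase. Each of them therefore satisfies $\eta\le F(\eta)$, which is the first inequality. The second follows from $\mathrm{tr}(I-Q)=\sum_j\eta_jq_j$.

After the first step, $\eta_j/\tau_j$ lies in $[1/(M^2+\rho),1/\rho]$. Each further step multiplies some coordinate by more than $1/(1-\delta)\ge e^\delta$. This bounds the number of steps. The lower bound on $c_j$ is the stopping rule. ∎

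### 4.2 The potential

The solution of (2) is $\hat\beta_j=\eta_jx_j^\top Qy$, and $X\hat\beta=(I-Q)y$. Define
$$Z=\sum_j\hat\beta_j^2/\eta_j=y^\top(Q-Q^2)y,\qquad N=\sum_{j\in S}c_j(x_j^\top Qy)^2 .$$
Then $\sum_{j\in S}r_j/\tau_j=N/Z$. The update (3) changes $\Phi$ by
$$\sum_{j\in S}\log\Big(1+\frac{r_j}{\tau_j}\Big)-k\log\Big(1+\frac1m\Big)\ \ge\ \log\Big(1+\frac NZ\Big)-\frac km\ \ge\ \frac N{N+Z}-\frac km .$$
If $Z=0$, then $N=0$, and the last bound holds with the convention $0/0=0$.

Initially $\Phi=k\log(m/p)$. By concavity, $\Phi\le k\log(m/k)$ at all times. Summing over the tasks gives
$$\sum_{i=1}^T\frac{N_i}{N_i+Z_i}\le k\log\frac pk+\frac{Tk}m . \tag{4}$$

### 4.3 A large bias moves the budget towards $S$

Diversity is used through the next lemma. It holds for every positive semidefinite matrix, which is why the design plays no role.

**Lemma 4.2.** *Let $G\succeq0$ be $\mathcal F_i$-measurable, and let $u_j=\|\beta_j\|_{L_2}\|\zeta_j\|_{L_2}$. Under (D), for $j\in S$,*
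$$\|\zeta_j\|_{L_1}^2\ge G_{jj}u_j/\kappa,\qquad \sum_{j\in S}u_j\ge b,\qquad u_j\le\|\beta_j\|_{L_2}\sqrt{G_{jj}\,b}.$$

*Proof.* Apply (D) to the $j$-th column $a$ of $G$, for which $a_j=G_{jj}$ and $\langle a,\beta\rangle=\zeta_j$. This gives
$$K^2\|\zeta_j\|_{L_1}^2\ge\|\zeta_j\|_{L_2}^2\ge G_{jj}u_j/B.$$
Next, $b=\sum_{j\in S}\mathbb E_i\beta_j\zeta_j\le\sum_{j\in S}u_j$. The last claim follows from $\zeta_j^2\le G_{jj}\,\beta^\top G\beta$. ∎

**Lemma 4.3.** *Let $b'=\max\{b-\sigma^2,0\}$. Then*
$$\mathbb E_i\frac N{N+Z}\ge\frac{b'}{9\kappa(b'+\sigma^2m)} .$$

*Proof.* Put $\nu=\sum_{j\in S}c_j\|\zeta_j\|_{L_1}^2$. We have $x_j^\top Qy=\zeta_j+x_j^\top Q\epsilon$. Given $\beta$, the noise has mean zero and covariance at most $\sigma^2I$. Two applications of Jensen's inequality give
$$(\mathbb E_i\sqrt N)^2\ge\sum_{j\in S}c_j(\mathbb E_i|x_j^\top Qy|)^2\ge\nu .$$
Since $c_jx_j^\top Q^2x_j\le c_jq_j\le1$, condition (D) gives $\mathbb E_iN\le K^2\nu+\sigma^2k$. The matrix $Q-Q^2$ is dominated by both $Q$ and $I-Q$, so $\mathbb E_iZ\le b+\sigma^2m$. By the Cauchy–Schwarz inequality,
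$$\mathbb E_i\frac N{N+Z}\ge\frac{(\mathbb E_i\sqrt N)^2}{\mathbb E_i(N+Z)}\ge\frac{\nu}{K^2\nu+b+\sigma^2(k+m)}. \tag{5}$$

We now bound $\nu$ from below. By Lemma 4.2, the indices with $q_j<\rho$ contribute at most
$$R\sqrt{\rho b}\le\sigma\sqrt b\le(b+\sigma^2)/2$$
to $\sum_{j\in S}u_j$. The remaining indices therefore contribute at least $(b-\sigma^2)/2$. For them, $c_jq_j\ge1/4$ by Lemma 4.1. The first inequality of Lemma 4.2 now gives $\nu\ge b'/(8\kappa)$.

The right side of (5) increases with $\nu$. Using $K^2\le\kappa$ and $b\le b'+\sigma^2$, it is at least
$$\frac{b'}{9\kappa b'+8\kappa\sigma^2(1+k+m)}.$$
Finally, $8(1+k+m)\le9m$ because $m\ge16k$. ∎

### 4.4 Bound on the prediction error

Call a task *bad* if $\max\{b,\beta^\top G\beta\}>\sigma^2m$. By Markov's inequality and Lemma 4.3,
$$\mathbb P_i(\text{bad})\le\min\Big\{1,\frac b{\sigma^2m}\Big\}\le\frac{2b'}{b'+\sigma^2m}+\frac1m\le18\kappa\,\mathbb E_i\frac N{N+Z}+\frac1m .$$
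Together with (4), this gives
$$\frac1T\sum_{i=1}^T\mathbb P(\text{task }i\text{ is bad})\le\frac{18\kappa k\log(p/k)}T+\frac{19\kappa k}m\le\frac{37\alpha}{40}. \tag{6}$$
Independence of the tasks has not been used so far, so (6) also holds for adaptively chosen designs.

For i.i.d. tasks, the pair $(\hat\tau,\text{task }T+1)$ has the same law as $(\tau^{(I)},\text{task }I)$. Hence the novel task is bad with probability at most $37\alpha/40$.

On the novel task,
$$X(\hat\beta-\beta)=-QX\beta+(I-Q)\epsilon .$$
If the task is not bad, then $\|QX\beta\|^2\le\beta^\top G\beta\le\sigma^2m$. For the noise we use the inequality of Hsu et al. (2012): for sub-Gaussian $\epsilon$ and $W\succeq0$,
$$\mathbb P\Big(\epsilon^\top W\epsilon>\sigma^2\big(\mathrm{tr}\,W+2\sqrt{t\,\mathrm{tr}\,W^2}+2t\|W\|\big)\Big)\le e^{-t}.$$
Take $W=(I-Q)^2$ and $t=m$. Then $\|(I-Q)\epsilon\|^2\le5\sigma^2m$, except with probability $e^{-m}\le1/m$. Since $(1+\sqrt5)^2<11$, part 1 follows.

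### 4.5 From the budget to a feature set

We have $\sum_j\pi_j\le mL$. By the Chernoff bound, $|\hat S|\le2mL$, except with probability $e^{-mL/3}\le1/m$.

The matrix Chernoff bound (Tropp, 2012) states the following. Suppose that independent positive semidefinite $l\times l$ matrices have norms at most $1/L$, and that their sum has expectation $I$. Then the sum dominates $I/2$, except with probability at most $le^{-L/8}$. For our $L$, this probability is $1/m$.

Condition on $\hat\tau$ and $X$, and put $\tilde\eta_j=\eta_j\mathbf 1\{j\in\hat S\}/\pi_j$. The matrix
$$Q+\sum_j\tilde\eta_j\,Q^{1/2}x_jx_j^\top Q^{1/2}$$
has expectation $I$. Each term with $\pi_j<1$ has norm at most $\eta_jq_j/(L\hat\tau_j)\le1/L$. The other terms are deterministic, and can be split into pieces of norm at most $1/L$. So, except with probability $1/m$,
$$P_{\hat S}^\perp\preceq(I+X\,\mathrm{diag}(\tilde\eta)X^\top)^{-1}\preceq2Q,$$
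where $P_{\hat S}^\perp$ projects onto the orthogonal complement of the columns of $X_{\hat S}$. Therefore $\|P_{\hat S}^\perp Xv\|^2\le2v^\top Gv$ for all $v$. Taking $v=\beta$ proves part 2.

Under the hypothesis of part 3, every $v$ supported on $S$ satisfies
$$lC_{\min}\|v_{S\setminus\hat S}\|^2\le\|P^\perp_{\hat S}Xv\|^2\le2v^\top Gv.$$
Averaging $v$ over the conditional law of $\beta$ gives
$$lC_{\min}\sum_{j\in S\setminus\hat S}\mathbb E_{T+1}\beta_j^2\le2b\le2\sigma^2m,$$
which proves part 3.

The total failure probability is at most $37\alpha/40+3/m\le\alpha$. The running time follows from Lemma 4.1. ∎

## 5 Discussions

Sparse regression on a correlated design is difficult because large columns can cancel, leaving a response that correlates with none of them. Diverse coefficients make such cancellation unlikely in any geometry that is fixed before they are drawn. Each new task supplies fresh coefficients, so the learner can keep changing the geometry. In this sense, related tasks are a computational resource as well as a statistical one.

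Several questions remain open. Our bounds grow with $\kappa$, and the error in Theorem 3.1 grows like $1/\alpha$. We do not know the best dependence on either. The number of tasks is nearly optimal for selecting features in advance, but exhaustive search that also uses the labels of the novel task needs only $O(\log p)$ tasks for prediction. We do not know whether a polynomial-time method can match this on arbitrary designs. Our hardness result concerns identical tasks, so it does not settle the complexity of a single task with random coefficients. Finally, our rates depend on $k$ even when the novel task uses only a small part of $S$.

## Appendix A. Proof of Corollary 3.2

The set $\hat S$ is independent of the novel task. Condition on $(\hat S,\Sigma,\beta)$, with $|\hat S|\le2mL\le l/2$. Let $s$ be the rank of $\Sigma_{\hat S,\hat S}$. Let $a^2$ be the residual variance in the population regression of $\langle x,\beta\rangle$ on $x_{\hat S}$.

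This residual is Gaussian and independent of $x_{\hat S}$. The standard distribution theory of Gaussian regression gives
$$\|P^\perp_{\hat S}X\beta\|^2\sim a^2\chi^2_{l-s},\qquad \|\Sigma^{1/2}(\tilde\beta-\beta)\|^2\sim a^2+(a^2+\sigma^2)\frac{\chi^2_s}{\chi^2_{l-s+1}}.$$
By Chernoff bounds, $\chi^2_{l-s}\ge l/4$, $\chi^2_{l-s+1}\ge l/4$ and $\chi_s^2\le4mL$, except with probability $3e^{-mL/8}\le\alpha$.

Theorem 3.1(2) then gives $a^2\le8\sigma^2m/l\le\sigma^2$. Hence the error is at most $8\sigma^2m/l+32\sigma^2mL/l\le40\sigma^2mL/l$. ∎

## Appendix B. Proof of Theorem 3.3

### B.1 The algorithm

Put $\delta=\mu/8$ and $m=(1-2\delta)n$, and start from $\tau_j=m/p$. On each task let $A=\{j:\tau_j\ge1-\delta\}$. Then $|A|\le m/(1-\delta)<n$.

- If $y$ is in the span of $X_A$, output the support of its unique representation and stop.
- Otherwise, project $y$ and the columns outside $A$ onto the orthogonal complement of $X_A$. Run (1) with $\rho=0$, and then (2), on the projected data. Define $r_j$ as in (3) for $j\notin A$, and put $r_j=0$ for $j\in A$. Update
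$$\tau\leftarrow\frac m{m+\delta}(\tau+\delta r).$$

No column outside $A$ lies in the span of $X_A$, because $|A|+1\le n$. Since $\beta$ has a density, the algorithm almost surely stops exactly when $S\subseteq A$, and it then outputs $S$.

From now on, $x_j$ and $y$ denote the projected vectors. In particular $x_j=0$ for $j\in A$.

### B.2 Running time

Let $n'=n-|A|$. Any set of at most $n'$ projected columns outside $A$ has least singular value at least $\gamma$. The monotonicity argument of Lemma 4.1 still applies. So every iterate satisfies $\eta_jq_j\le\tau_j<1-\delta$ and
$$\mathrm{tr}(I-Q)\le m-(1-\delta)|A|\le(1-\delta)n' .$$

Let $\Lambda=1/(\delta\gamma^2)$ and $J=\{j\notin A:\eta_j>\Lambda\}$. If $|J|\ge n'$, then $X\,\mathrm{diag}(\eta)X^\top$ has $n'$ eigenvalues above $1/\delta$. This would give $\mathrm{tr}(I-Q)>n'/(1+\delta)\ge(1-\delta)n'$, a contradiction. Hence $|J|<n'$.

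For each $j\notin A$, there is therefore a unit vector $v$ that is orthogonal to the columns in $J\setminus\{j\}$ and has $\langle v,x_j\rangle\ge\gamma$. Put $H=I+\sum_{j'\ne j}\eta_{j'}x_{j'}x_{j'}^\top$. By the Sherman–Morrison formula and the Cauchy–Schwarz inequality,
$$q_j=(1-\eta_jq_j)\,x_j^\top H^{-1}x_j\ge\delta\,\frac{\langle v,x_j\rangle^2}{v^\top Hv}\ge\frac{\delta\gamma^2}{1+p\Lambda M^2}=:\rho_0 .$$
After the first step, $\eta_j/\tau_j$ stays in $[1/M^2,1/\rho_0]$. As in Lemma 4.1, the iteration stops within $1+(p/\delta)\log(M^2/\rho_0)$ steps.

### B.3 The angles between the response and the true columns

Suppose that $S\not\subseteq A$. For $j\in S\setminus A$, put
$$\omega_j=\frac{(x_j^\top Qy)^2}{q_j\,y^\top Qy}\in[0,1].$$

**Lemma B.1.** $\mathbb E_i\sum_{j\in S\setminus A}\omega_j\ge1/\kappa$.

*Proof.* First assume (D). Form $G$ from the projected design, so that $\omega_j=\zeta_j^2/(q_j\,\beta^\top G\beta)$, and $u_j=0$ for $j\in A$. The Cauchy–Schwarz and Jensen steps that gave (5), followed by Lemma 4.2, show that
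$$\mathbb E_i\sum_{j\in S\setminus A}\omega_j\ge\frac1b\sum_{j\in S\setminus A}\frac{\|\zeta_j\|_{L_1}^2}{q_j}\ge\frac1\kappa .$$

Now consider the symmetric unimodal case. Write $Y=Q^{1/2}y=\sum_{j\in S\setminus A}\xi_jv_j$, where $v_j=Q^{1/2}x_j/\sqrt{q_j}$ are unit vectors. The variables $\xi_j=\sqrt{q_j}\beta_j$ are independent, symmetric and unimodal.

Fix $t>0$ and an index $j$, and condition on the other coefficients. Then $Y=(\xi_j+a)v_j+z$, for a fixed scalar $a$ and a fixed vector $z\perp v_j$. Let $f$ be the density of $\xi_j$, and let $\phi(x)=x/(x^2+\|z\|^2+t)$. Then
$$\mathbb E\,\frac{\langle v_j,Y\rangle^2-\xi_j\langle v_j,Y\rangle}{\|Y\|^2+t}=a\,\mathbb E\,\phi(\xi_j+a)=a\int_0^\infty\phi(x)\big[f(x-a)-f(x+a)\big]dx\ge0 .$$
The inequality holds because the bracket is nonnegative when $a\ge0$ and nonpositive when $a\le0$.

Sum over $j$ and use $\sum_j\xi_j\langle v_j,Y\rangle=\|Y\|^2$. This gives
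$$\mathbb E_i\sum_j\omega_j\ge\mathbb E_i\frac{\|Y\|^2}{\|Y\|^2+t}.$$
Since $Y\neq0$ almost surely, letting $t\downarrow0$ completes the proof. ∎

### B.4 The number of tasks

On a task with $S\not\subseteq A$, we have $0<Z\le y^\top Qy$ almost surely. Since $c_j\ge(1-\delta)/q_j$, it follows that $r_j/\tau_j\ge(1-\delta)\omega_j$. By concavity,
$$\log(1+\delta r_j/\tau_j)\ge\omega_j\log(1+\delta-\delta^2)\ge\omega_j\,\delta(1-2\delta).$$
Also $k/m=(1-8\delta)/(\kappa(1-2\delta))$. By Lemma B.1, the expected increase of $\Phi$ on such a task is at least
$$\frac{\delta(1-2\delta)}\kappa-\frac{k\delta}m=\frac\delta\kappa\cdot\frac{(1-2\delta)^2-(1-8\delta)}{1-2\delta}\ge\frac{4\delta^2}\kappa=\frac{\mu^2}{16\kappa}.$$
The total increase of $\Phi$ never exceeds $k\log(p/k)$. Summing over any finite number of tasks, and letting that number grow, shows that the expected number of tasks with $S\not\subseteq A$ is at most $16\kappa k\log(p/k)/\mu^2$. ∎

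## Appendix C. Proof of Theorem 3.4

In this appendix, $C$ denotes absolute constants that may change from line to line.

### C.1 The algorithm

Start with $A_0=\emptyset$. For $t=1,\dots,T+1$, put
$$s_t=2^{T+1-t}\sigma,\qquad \lambda_t=10s_t\sqrt{\log(pl)}.$$
On task $t$, let $P$ project onto the orthogonal complement of the columns indexed by $A_{t-1}$. Let $V$ have the columns $v_j=Px_j/\|Px_j\|$, omitting those with $Px_j=0$. Draw $g\sim N(0,I_l)$ and compute
$$\tilde y=P(y+s_tg),\qquad\hat\theta\in\arg\min_\theta\Big\{\tfrac12\|\tilde y-V\theta\|^2+\lambda_t\|\theta\|_1\Big\},\qquad e=\tilde y-V\hat\theta .$$
Let $J_t$ index a maximal linearly independent subset of $\{v_j:|v_j^\top e|=\lambda_t\}$, and put $A_t=A_{t-1}\cup J_t$.

On the novel task, output a vector $\hat\beta$ supported on $A_{T+1}$ with $X\hat\beta=(I-P)y+V\hat\theta$.

We use the following facts about the LASSO, which hold for every $V$ (Tibshirani and Taylor, 2012):

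- The residual satisfies $\|V^\top e\|_\infty\le\lambda_t$.
- The fit $V\hat\theta$ is unique and lies in the span of $V_{J_t}$.
- The fit is a 1-Lipschitz function of $\tilde y$. For almost every $\tilde y$, its Jacobian is the orthogonal projection onto that span.

### C.2 One round

Condition on the earlier rounds and on $X=X_t$. Put
$$U_t=\sum_{j\in S}\sigma_j\|Px_j\|.$$
For $j\in S$, the derivative of $x_j^\top e$ with respect to $\Delta_{tj}$ is $\|P^\perp_{A_t}x_j\|^2$. Moreover, $|x_j^\top e|\le\lambda_t\|Px_j\|$. Gaussian integration by parts therefore gives
$$\mathbb E\sum_{j\in S}\sigma_j^2\|P^\perp_{A_t}x_j\|^2=\sum_{j\in S}\mathbb E[\Delta_{tj}\,x_j^\top e]\le\lambda_tU_t. \tag{7}$$
Thus the selected columns approximate the true columns individually, although the LASSO saw only one combination of them.

Next we bound $|J_t|$. Put $\theta_j=\beta_j\|Px_j\|$, $\xi=P(\epsilon+s_tg)$ and $h=V(\hat\theta-\theta)$. Then $\tilde y=V\theta+\xi$ and $\mathbb E\|\theta\|_1\le BU_t$. Optimality of $\hat\theta$ gives
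$$\tfrac12\|h\|^2+\lambda_t\|\hat\theta\|_1\le\langle\xi,h\rangle+\lambda_t\|\theta\|_1. \tag{8}$$

Let $\mathcal E$ be the event that $\|V^\top\epsilon\|_\infty$ and $s_t\|V^\top g\|_\infty$ are both at most $\lambda_t/4$. Since $\sigma\le s_t$, a union bound gives $\mathbb P(\mathcal E^c)\le4/l^3$.

On $\mathcal E$, inequality (8) yields $\|h\|^2\le3\lambda_t\|\theta\|_1$ and $\|\hat\theta\|_1\le3\|\theta\|_1$. Hence $\langle s_tg,h\rangle\le\lambda_t\|\theta\|_1$.

On $\mathcal E^c$, we use $\|h\|^2\le4\|\xi\|^2+4\lambda_t\|\theta\|_1$, which also follows from (8), together with $2\langle s_tg,h\rangle\le s_t^2\|g\|^2+\|h\|^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[(\|\xi\|^2+s_t^2\|g\|^2)\mathbf 1_{\mathcal E^c}\big]\le Cs_t^2\,l\sqrt{\mathbb P(\mathcal E^c)}\le Cs_t^2.$$

Finally, integration by parts in $g$ gives $s_t^2\,\mathbb E|J_t|=\mathbb E\langle s_tg,h\rangle$. Altogether,
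$$\mathbb E\|h\|^2+s_t^2\,\mathbb E|J_t|\le C(B\lambda_tU_t+s_t^2). \tag{9}$$

### C.3 All rounds

Let $s_*=C_1BkT\log(pl)/\alpha$, for a large absolute constant $C_1$. Let $\Omega_t$ be the event that
$$\|X_tv\|^2\ge\tfrac l2\,v^\top\Sigma v\quad\text{for all }v\text{ with at most }s_*+k\text{ nonzero entries}.$$
An $l\times s$ standard Gaussian matrix has least singular value at least $\sqrt l-\sqrt s-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). By a union bound over supports and the assumption on $l$, all the events $\Omega_t$ hold with probability at least $1-\alpha/3$.

Let $\mathcal G_t$ be the event that $\Omega_1,\dots,\Omega_t$ hold and $|A_t|\le s_*$. For a set $A$, put
$$D(A)=\sum_{j\in S}\sigma_j^2\,\mathrm{Var}(z_j\mid z_A),\qquad z\sim N(0,\Sigma).$$
We show by induction on $t$ that
$$\mathbb E[D(A_{t-1})\mathbf 1_{\mathcal G_{t-1}}]\le64k\lambda_t^2/l,\qquad \mathbb E[U_t\mathbf 1_{\mathcal G_{t-1}}]\le8k\lambda_t. \tag{10}$$
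The first bound holds for $t=1$ by the choice of $T$. Since $X_t$ is independent of the earlier rounds, the conditional expectation of $\sum_{j\in S}\sigma_j^2\|Px_j\|^2$ is at most $lD(A_{t-1})$. So the first bound implies the second, by the Cauchy–Schwarz inequality.

On $\mathcal G_t$, we have $D(A_t)\le\frac2l\sum_{j\in S}\sigma_j^2\|P^\perp_{A_t}x_j\|^2$. By (7), and because $\mathcal G_t\subseteq\mathcal G_{t-1}$,
$$\mathbb E[D(A_t)\mathbf 1_{\mathcal G_t}]\le16k\lambda_t^2/l=64k\lambda_{t+1}^2/l .$$
This completes the induction.

Combining (9) and (10) gives
$$\mathbb E\sum_{t\le T+1}|J_t|\mathbf 1_{\mathcal G_{t-1}}\le CBkT\log(pl).$$
If all the events $\Omega_t$ hold and $\mathcal G_{T+1}$ fails, this sum exceeds $s_*$. For large $C_1$, Markov's inequality therefore gives $\mathbb P(\mathcal G_{T+1})\ge1-2\alpha/3$.

On the novel task, $X(\hat\beta-\beta)=(I-P)\epsilon+h$. The two terms are orthogonal, and $s_{T+1}=\sigma$. By (9) and (10),
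$$\mathbb E\big[\|X(\hat\beta-\beta)\|^2\mathbf 1_{\mathcal G_T}\big]\le\sigma^2\,\mathbb E[|A_T|\mathbf 1_{\mathcal G_T}]+C\sigma^2Bk\log(pl)\le C\sigma^2BkT\log(pl).$$
Apply Markov's inequality at level $\alpha/3$. On $\mathcal G_{T+1}$, the vector $\hat\beta-\beta$ has at most $s_*+k$ nonzero entries, so $\Omega_{T+1}$ turns this into the stated bound. ∎

## Appendix D. Proof of Theorem 3.5

**Part 1.** Divide the features into $k$ equal groups. Let $S=\{j_1,\dots,j_k\}$ contain one independent uniform feature from each group.

To draw a design, choose a group $g$ uniformly at random and set all columns outside it to zero. Give each feature $j$ of the group an independent uniform label $a(j)\in\{1,\dots,d\}$, and set $x_j=Me_{a(j)}$, where $e_1,\dots,e_d$ are coordinate vectors. Choose $M$ so large that $M^2\beta_{j_g}^2\le V$ has probability at most $1/20$.

Outside that event, success on the novel task requires $\hat S$ to contain a feature of group $g$ with the same label as $j_g$. Hence
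$$\frac45\le\frac1{20}+\frac{\mathbb E|\hat S\cap S|}k+\frac s{kd},$$
which gives $\mathbb E|\hat S\cap S|\ge k/2$.

Given its design, a prior task depends on $S$ only through one label. So the mutual information satisfies $\mathbb I(S;\hat S)\le T\log d$.

If $\hat S$ were independent of $S$, the average over $g$ of $\mathbb P(j_g\in\hat S)$ would be at most $s/p$. We use independence of the $j_g$, data processing, and convexity of the binary relative entropy $\mathrm{kl}$ to obtain
$$\mathbb I(S;\hat S)\ge\sum_g\mathbb I(j_g;\hat S)\ge k\,\mathrm{kl}\Big(\frac12\,\Big\|\,\frac sp\Big)\ge\frac k2\log\frac p{4s}.$$
Comparing the two bounds proves the claim.

**Part 2.** Take $X=[I_k,\ O]$, where $O$ is a generic orthogonal matrix. All square minors of $O$ are nonzero, so any $k$ columns of $X$ are linearly independent. Whether $S$ is the first block or the second, $X\beta\sim N(0,I_k)$.

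**Part 3.** We use a classical Vandermonde reduction (cf. Khachiyan, 1995). It is NP-complete to decide whether some $k$ of the distinct integers $a_1,\dots,a_p$ sum to a given integer $t$. Give every task the columns and the response
$$x_j=(1,a_j,\dots,a_j^k)^\top,\qquad y=(0,\dots,0,1,t)^\top.$$
Any $k+1$ columns are linearly independent.

For $|J|=k$, the orthogonal complement of $X_J$ is spanned by the coefficient vector of $\prod_{j\in J}(z-a_j)$. The inner product of this vector with $y$ is $t-\sum_{j\in J}a_j$. Thus $J$ fits the data exactly when it solves the subset sum instance. ∎
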